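# Signal-Aware Sampling for Data Freshness Optimization: Within Four Bits for Finite-State Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to sample a Markov source so that a receiver, reached through a FIFO queue, holds as much information as possible about the current source value. Sun and Cyr solved this problem for sampling times that are independent of the source. They left open the signal-aware case, in which the timing and the absence of samples also carry information. We solve the discrete-time, finite-state case to within a universal constant. The source may be any stationary irreducible finite-state Markov chain, the service times any i.i.d. positive integers with finite mean, and the limit on the average sampling rate any positive number. We construct a threshold policy that meets the rate limit and whose time-average mutual information is within four bits of the optimum over all causal policies. For bounded service times and rational data, it is computed in time polynomial in the input length, the largest service time, and the reciprocal of the rate limit. Computing the optimum to inverse-polynomial accuracy is NP-hard. Under the Small-Set Expansion Hypothesis, so is approximating it within some fixed positive constant. Signal-independent policies, and policies optimized for a receiver that ignores silence, can both lose an unbounded number of bits.

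## I. Introduction

A sample is useful for as long as it says something about the present. Sun and Cyr [1], [2] made this precise by measuring freshness with the mutual information $I(X_t;\mathbf W_t)$ between the current source value $X_t$ and the delivered samples $\mathbf W_t$. If the source is a stationary Markov chain and the sampling times are independent of it, this quantity is a non-increasing function of the age of information. Their theory of non-linear age functions then gives an optimal threshold policy.

A sensor that watches the source can do much better. A door sensor that reports every change, for example, keeps its receiver informed however old the last report is. Signal-dependent sampling, together with the use of timing information, is proposed as a research direction in [1, Sec. III-B]. The difficulty is that the meaning of silence depends on the policy. The reward of a slot is therefore not a fixed function of the state of the sampler, and the choice of when to stay silent becomes a coding problem.

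We show that, for finite-state sources in discrete time, all but four bits of the optimum can be obtained without solving that coding problem. Our contributions are as follows.

- For every stationary irreducible finite-state Markov source, i.i.d. positive integer service times with finite mean, and any rate limit, we construct a feasible policy within four bits of the optimum (Theorem 1). No symmetry, reversibility or mixing-rate assumption is needed. For bounded service times and rational data, the computation is polynomial in the input length, the largest service time, and the reciprocal of the rate limit.
- The policy compares an index with a single threshold (Theorem 2). The index depends on the last sample, its age, and the current source value.
- The gap cannot be made inverse-polynomial unless P = NP. If the Small-Set Expansion Hypothesis holds and P ≠ NP, it cannot be made an arbitrarily small constant (Theorem 3). Both statements concern polynomial-time estimation of the optimal value.
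- No constant gap is achieved by signal-independent sampling, or by the Markov decision process (MDP) in which the receiver ignores silence (Proposition 1).

The main tool is a handover argument. Auxiliary samples are run alongside an arbitrary policy, and stopping times are exchanged among the samples. After the exchange, whatever that policy says through silence is captured, up to a constant, by a forecast with one parameter per source state.

Section II reviews related work and Section III states the problem. Section IV gives the results, which are proved in Section V. Section VI compares simpler policies, and Section VII concludes.

## II. Related Work

Signal-aware sampling through a queue was studied for the mean-squared error of Wiener and Ornstein–Uhlenbeck processes in [3], [4]. Jointly optimal samplers and estimators are known in several models with symmetry and unimodality assumptions [5]–[7]. The receiver's entropy was minimized in [8], [9] under the name uncertainty of information. There the receiver decides when to sample, so silence is uninformative.

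For general finite-state processes, Talli et al. [10] study transmitter-driven updates with informative silence. Their alternating policy iteration reaches an equilibrium that need not be globally optimal; see also [11]. A learning approach to the joint design appears in [12], and the value of silence under a particular sampler of the Wiener process is computed in [13]. We know of no earlier efficient policy whose loss in mutual information is bounded independently of the source.

The closest work is [1]. We keep its discrete-time queueing model and its mutual information metric, and remove the independence between the sampling times and the source.

Several ingredients are borrowed. Occupation measures [14] and proximal iterations [15] are standard. Randomized triggers were used in [16] to obtain tractable posteriors; here such a trigger only defines a forecast and is never run. Our index has the Gittins form used for non-monotonic age functions in [17]. Exchanging stopping decisions between paths is a known device in Skorokhod embedding [18]. The handover construction and the resulting constant-gap inequality are the new elements.

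## III. Model, Metric, and Formulation

### A. System Model

Time is slotted, $t=0,1,\ldots$. The source $X_t$ is a stationary irreducible Markov chain on a set $\mathcal X$ of $n$ states, with transition matrix $P$ and stationary law $\mu$. We write $\mathbb E_x$ for expectation with $X_0=x$.

Samples are taken at times $0=S_0<S_1<\cdots$, and the sequence may be finite. Sample $i$ enters service at $B_i=\max\{S_i,D_{i-1}\}$, with $B_0=0$, and is delivered at $D_i=B_i+Y_i$. These times are infinite for samples that are never taken. The service times $Y_i$ are independent of the source and i.i.d. on $\{1,2,\ldots\}$, with mean $\bar y<\infty$. The symbols $Y,Y'$ denote independent copies.

A policy is *causal* if its decision in slot $t$ is determined by the $\sigma$-field $\mathcal G_t$ generated by $X_0,\ldots,X_t$, the deliveries up to time $t$, and independent private randomness. Sampling while the server is busy is allowed. As in [1], the receiver holds
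$$\mathbf W_t=\{(S_i,X_{S_i}):D_i\le t\}.$$

### B. Formulation of the Sampling Problem

Given $f_{\max}\in(0,\infty]$, a causal policy $\pi$ is *feasible* if
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\,\#\{i:S_i<T\}\le f_{\max}.$$
No regenerative structure is assumed. Logarithms are natural, so four bits equal $4\ln2$. Define
$$\bar H(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}H(X_t\mid\mathbf W_t),$$
$$\bar I(\pi)=\liminf_{T\to\infty}\frac1T\sum_{t<T}I(X_t;\mathbf W_t)=H(\mu)-\bar H(\pi).$$
Let $\bar I_{\rm opt}$ be the supremum of $\bar I(\pi)$ over feasible policies, and let $\bar H_{\rm opt}=H(\mu)-\bar I_{\rm opt}$.

## IV. Main Results: Near-Optimal Sampling Policies

Set
$$\delta=10^{-3},\qquad \Lambda=\lceil\ln(n/\delta)\rceil,\qquad \epsilon=\delta/\Lambda,\qquad f=\min\{f_{\max},1/\bar y\}.$$
Let $L$ be the least integer such that
$$L\ge\frac1{\epsilon^2f},\qquad \mathbb E[Y1_{\{Y\ge L\}}]\le\epsilon\bar y. \tag{1}$$
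Ages will be capped at $M=3L$. For functions on $\mathcal X$, let $\langle u,v\rangle=\sum_z\mu(z)u(z)v(z)$, with norm $\|\cdot\|$.

### A. A Forecast That Accounts for Silence

A *profile* is a vector $a\in[0,1]^{\mathcal X}$. It will describe how often a policy samples in each source state.

Consider the following hypothetical sampler. A sample taken at time $0$ is delivered at time $Y$. From then on, the next sample is taken in slot $u$ with probability $a(X_u)/(3+a(X_u))$, and it has service time $Y'$. Given the source and $Y,Y'$, the first sample is the freshest delivered one at time $k$ with probability
$$\omega_k=1_{\{k\ge Y\}}\prod_{u=Y}^{k-Y'}\Big(1+\frac{a(X_u)}3\Big)^{-1}, \tag{2}$$
where an empty product equals one. Define
$$Q_a(x,k)=\mathbb E_x[\omega_k],\qquad q_a(z\mid x,k)=\frac{\mathbb E_x[\omega_k1_{\{X_k=z\}}]}{Q_a(x,k)},\qquad R_a(x)=\sum_{k<M}Q_a(x,k),$$
with $q_a$ uniform if $Q_a=0$. When the receiver holds a sample $x$ of age $k$ and the source is in state $z$, we charge the loss
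$$\ell_a(x,k,z)=\begin{cases}-\ln\big[(1-\delta)q_a(z\mid x,k)+\delta/n\big],&k<M,\\ \ln n,&k\ge M.\end{cases}$$
Thus $0\le\ell_a\le\Lambda$ and $0\le R_a\le M$.

### B. Sampling with a Fixed Forecast

For fixed $a$, minimizing this loss is an ordinary constrained MDP. An idle sampler is in a state $(x,k,z)\in\mathcal X\times\{1,\ldots,M\}\times\mathcal X$. Let $s(x,k,z)$ and $c(x,k,z)$ be the frequencies of sampling and of waiting in that state, and put $\alpha(z)=\sum_{x,k}s(x,k,z)$. Let $\mathcal K$ be the polytope of non-negative pairs $m=(s,c)$ that satisfy
$$(s+c)(x,k,z)=\alpha(x)\!\!\sum_{y:\,y\wedge M=k}\!\!\Pr[Y=y]P^y(x,z)+\!\!\sum_{k':\,(k'+1)\wedge M=k}\ \sum_{z'}c(x,k',z')P(z',z), \tag{3}$$
$$\sum c+\bar y\sum s=1,\qquad \sum s\le f_{\max}. \tag{4}$$
The profile of $m$ is $a^m=\alpha/\mu$.

The polytope contains a point $m^0$ with constant profile $f$. To obtain it, sample with a fixed probability in every idle slot, chosen so that the mean inter-sampling time is $1/f$.

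The *rule of $m$* samples in state $(x,k,z)$ with probability $s/(s+c)$, and waits if $s+c=0$. The policy $\pi_m$ follows this rule when the server is idle and never samples when it is busy. It starts from the random initial state specified in Appendix A. Its average loss is
$$J_a(m)=\sum_{x,k,z}\big(c\,\ell_a+s\,\hat\ell_a\big)(x,k,z),\qquad \hat\ell_a(x,k,z)=\mathbb E_z\sum_{j=0}^{Y-1}\ell_a(x,k+j,X_j).$$
Finally, define
$$\Phi_a(m)=J_a(m)-\tfrac18\langle R_a,a^m\rangle.$$
The second term is a bonus for samples after which the hypothetical sampler would stay silent for a long time. It accounts for the information that additional samples could put into silence.

**Algorithm 1.**

1. Set $\eta=M^2/\delta$ and $a_0=0$.
2. For $j=0,\ldots,\eta/\delta-1$, solve the convex quadratic program
$$m_j\in\arg\min_{m\in\mathcal K}\Big\{\Phi_{a_j}(m)+\frac\eta2\|a^m-a_j\|^2\Big\}$$
and set $a_{j+1}=a^{m_j}$.
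3. Return the pair $(a,m)=(a_j,m_j)$ with the least $J_{a_j}(m_j)$.

**Theorem 1 (Four-Bit Optimality).** *Let the source be a stationary irreducible finite-state Markov chain, let the service times be i.i.d. positive integers with finite mean, and let $f_{\max}\in(0,\infty]$. For the output $(a,m)$ of Algorithm 1, the policy $\pi_m$ is feasible and*
$$\bar I_{\rm opt}-4\ln2\ \le\ H(\mu)-J_a(m)\ \le\ \bar I(\pi_m)\ \le\ \bar I_{\rm opt}.$$
*If the data are rational and $Y\le y_{\max}$, a finite-precision version has the same guarantee and runs in time polynomial in the input length, $y_{\max}$, and $1/f_{\max}$.*

The algorithm therefore also computes $\bar I_{\rm opt}$ to within four bits. Its constants were chosen to keep the proof short and have not been tuned for computation.

### C. Threshold Form of the Policy

**Theorem 2 (Threshold Structure).** *In the setting of Theorem 1, there are $\beta\in\mathbb R$ and $\psi:\mathcal X\to\mathbb R$ with the following property. Define*
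$$\Gamma(x,k,z)=\inf_\tau\frac{\mathbb E_z\Big[\sum_{j=0}^{\tau-1}\ell_a(x,k+j+Y,X_{j+Y})+\psi(X_\tau)-\psi(z)\Big]}{\mathbb E_z[\tau]},$$
*where $\tau\ge1$ ranges over bounded, possibly randomized, stopping times of the source that are independent of $Y$. In every state with $s+c>0$, the rule of $m$ samples if $\Gamma>\beta$ and waits if $\Gamma<\beta$.*

Randomization thus occurs only at ties. If the loss were a non-decreasing function $p$ of the age alone and $\psi$ were constant, the index would be $\mathbb E[p(k+Y)]$, which is the index of [1].

### D. Limits of Efficient Computation

**Theorem 3 (Hardness).** *Let $Y\equiv1$ and $f_{\max}=1/4$, and let the input be a rational transition matrix.*

*(a) It is NP-hard to compute $\bar I_{\rm opt}$ within additive error $10^{-4}n^{-2}$.*

*(b) Under the Small-Set Expansion Hypothesis, as stated in [19], there is a constant $\epsilon_0>0$ for which it is NP-hard to compute $\bar I_{\rm opt}$ within additive error $\epsilon_0$.*

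## V. Proofs of the Main Results

### A. Preliminary Lemmas

For a profile $a$, let $\alpha=\mu a$, taken componentwise and viewed as a row vector, and put
$$\gamma_a=\sum_{j\ge0}\Pr[Y>j]\,\alpha P^j.$$
Call $a$ *admissible* if $\gamma_a\le\mu$. Zero is admissible, and decreasing a profile preserves admissibility.

**Lemma 1.** *If $m\in\mathcal K$, then $a^m$ is an admissible profile, $\pi_m$ is feasible, and $\bar H(\pi_m)\le J_a(m)$ for every profile $a$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *If $a$ is admissible, then $\langle R_a,a\rangle\le4$.*

*Proof.* See Appendix B. ∎

**Lemma 3.** *Let $X\in\mathcal X$, $\chi\in\{0,1\}$ and $\omega\in[0,1]$ be random variables with $\omega>0$ whenever $\chi=1$. Let $Q=\mathbb E\omega$, and let $q$ be a distribution with $Qq(z)=\mathbb E[\omega1_{\{X=z\}}]$. For every distribution $p$ on $\mathcal X$,*
$$\mathbb E\Big[\chi\ln\frac1{q(X)}\Big]\le\mathbb E\Big[\chi\ln\frac1{p(X)}\Big]+\mathbb E\Big[\chi\ln\frac1\omega\Big]+(\ln8-1)\,\mathbb E\chi+\frac Q8.$$

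*Proof.* See Appendix C. ∎

### B. The Handover Inequality

The next lemma combines an arbitrary policy $\pi$ with a point $m\in\mathcal K$. The policy is evaluated by its true conditional entropy, while the combination is evaluated with the forecast $q_a$.

**Lemma 4 (Handover).** *For every feasible $\pi$ there is a profile $\bar a$ with the following property. For every profile $a$ and every $m\in\mathcal K$, there is $m'\in\mathcal K$ such that*
$$a^{m'}-a^m=\frac{1+\epsilon}2(\bar a-a^m), \tag{5}$$
$$2\Phi_a(m')\le\bar H(\pi)+J_a(m)+\ln8-\frac13+\frac M3\|a-a^m\|+14\delta. \tag{6}$$

*Proof.* Fix a sequence of horizons $T\to\infty$ along which
$$\frac1T\,\mathbb E\,\#\{i:B_i<T,\ X_{B_i}=z\}\to\alpha^*(z)\quad\text{for every }z.$$
All limits below are taken along a subsequence of it.

At most one service starts in each slot, so $a^*=\alpha^*/\mu$ is a profile. Since $B_i\ge S_i$, we have $\sum\alpha^*\le f_{\max}$. We also have $\sum\alpha^*\le1/\bar y$. Indeed, $\sum_{i:B_i<T}(Y_i\wedge y)\le T+y$ for every $y$, and $Y_i$ is independent of $B_i$.

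Put
$$\bar a=\frac{a^*+\epsilon f}{1+\epsilon},\qquad \tilde m=(1-\epsilon)m+\epsilon m^0,\qquad \tilde a=a^{\tilde m}=(1-\epsilon)a^m+\epsilon f,$$
and let $\tilde\alpha=\mu\tilde a$. We will construct $m'$ with profile $(a^*+\tilde a)/2$, which gives (5).

**Step 1: Jobs.** A *job* $g$ has a birth time $b_g$, a service time $Y_g$, a delivery time $d_g=b_g+Y_g$, and an end time $e_g\in[d_g,\infty]$. It is *alive* when $b_g\le t<e_g$. Its state at a time $t\ge d_g$ is $(X_{b_g},(t-b_g)\wedge M,X_t)$. We place two kinds of jobs on the same source path.

- For each $i$ with $B_i<\infty$, the *main job* $i$ has birth $B_i$, delivery $D_i$ and end $B_{i+1}$, as generated by $\pi$. Exactly one main job is alive at any time.
- In each slot $u$, an *auxiliary job* is born with probability $\tilde a(X_u)$. It has its own service time and does not use the queue. After delivery it follows the rule of $\tilde m$, and it ends when that rule first says to sample.

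Each slot uses fresh randomness for its auxiliary job. Given the source path, the auxiliary jobs of different slots are therefore independent.

Let $\mathcal F_t$ be generated by $\mathcal G_t$ and all births, deliveries and ends up to time $t$. The source is Markov with respect to $\mathcal F_t$. The service time of a job born in slot $b$ is independent of $\mathcal F_b$ and of the source.

Let $\hat m=(\hat s,\hat c)$ give the expected numbers of ends and waits, by state, produced by the auxiliary job of one slot, with zero counted if no job is born. It is the least non-negative solution of (3) with inflow $\tilde\alpha$ and the rule of $\tilde m$. Hence $r=\tilde m-\hat m\ge0$, and $r$ solves (3) with zero inflow. Summing that equation over all states shows that the sampling part of $r$ is zero.

It follows that auxiliary jobs end at source value $z$ with limiting frequency $\tilde\alpha(z)$. Moreover, for every $t$,
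$$\mathbb E\,\#\{\text{auxiliary jobs alive at }t\}\le\sum\hat c+\bar y\sum\hat s\le1, \tag{7}$$
and the first inequality becomes an equality as $t\to\infty$.

**Step 2: Exchanging end times.** For $D_i\le t<B_{i+1}$, consider the auxiliary jobs with $b_g\ge D_i$ and $e_g\le t$. The *holder* at time $t$ is the most recently born of them, or main job $i$ if there is none.

Let $g_0=i,g_1,g_2,\ldots$ be the successive holders for $i$. If $B_{i+1}=D_i$, the list consists of $g_0$ alone. For $j\ge1$, job $g_j$ becomes the holder at time $e_{g_j}$. Define new end times by
$$e'_{g_j}=e_{g_{j+1}},$$
and give the last holder, if there is one, the new end time $B_{i+1}$. For all other jobs set $e'_g=e_g$.

In words, an auxiliary job that becomes the holder continues instead of ending, and the previous holder ends in its place. Each $e'_g\ge d_g$ is an $\mathcal F_t$-stopping time. The number of jobs ending in each slot is unchanged, and hence so is the number alive.

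Using the new end times, count the expected ends and waits before time $T$ by state, and divide by $T$. These vectors are bounded, so we may take a limit $m_\infty=(s_\infty,c_\infty)$. Births at source value $z$ and ends at source value $z$ both have limiting frequency $\alpha^*(z)+\tilde\alpha(z)$.

A job that waits or ends in slot $t$ either was delivered in that slot or waited in slot $t-1$. By the Markov property, $m_\infty$ therefore satisfies (3). Counting alive jobs gives
$$\sum c_\infty+\bar y\sum s_\infty=1+\sum\hat c+\bar y\sum\hat s.$$
Thus $m'=(m_\infty+r)/2$ lies in $\mathcal K$ and has profile $(a^*+\tilde a)/2$. Since $J_a(\tilde m)\le J_a(m)+\epsilon\Lambda$,
$$2J_a(m')\le J_a(m)+\delta+J_a(m_\infty)-J_a(\hat m). \tag{8}$$

**Step 3: Duty periods.** Take a single service time $Y'$ independent of everything else, and write $\ell_{g,t}=\ell_a(X_{b_g},t-b_g,X_t)$.

By the definition of $\hat\ell_a$, the number $J_a(m_\infty)$ is the expected loss per slot when every job is charged $\ell_{g,t}$ for $d_g\le t<e'_g+Y'$. Likewise, $J_a(\hat m)$ results from charging the auxiliary jobs for $d_g\le t<e_g+Y'$. Cutting these charges off at $T$ causes an error $o(T)$, because at most two jobs end per slot in expectation and $\mathbb E(Y'-j)^+\to0$ as $j\to\infty$.

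Define the *duty period* of a main job to be $[d_g,e'_g+Y')$, and that of an auxiliary job to be $[e_g+Y',e'_g+Y')$. The latter is empty unless the job becomes a holder. Let $\chi_{g,t}$ indicate that $t$ is in the duty period of $g$. Then
$$J_a(m_\infty)-J_a(\hat m)=\lim_T\frac1T\sum_{t<T}\mathbb E\sum_g\chi_{g,t}\ell_{g,t}. \tag{9}$$
The duty periods of the holders for $i$ partition $[D_i,B_{i+1}+Y')$.

Next, let
$$p_{i,t}(z)=\Pr[X_t=z\mid\mathcal G_{B_i},\ D_i\le t<D_{i+1}],$$
taken to be uniform if the conditioning event has conditional probability zero. On the event $\{D_i\le t<D_{i+1}\}$, the samples $\mathbf W_t$ are determined by $\mathcal G_{B_i}$. Since conditioning reduces entropy,
$$\mathbb E\sum_i1_{\{D_i\le t<B_{i+1}+Y_{i+1}\}}\ln\frac1{p_{i,t}(X_t)}\le H(X_t\mid\mathbf W_t).$$
The variable $Y_{i+1}$ is independent of everything else in the $i$-th term, so it can be replaced there by $Y'$.

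For a job with $B_i\le b_g<B_{i+1}$, put $p_{g,t}=p_{i,t}$. This forecast is known at the birth of $g$, that is, it is $\mathcal F_{b_g}$-measurable. The partition property gives
$$\mathbb E\sum_g\chi_{g,t}\le1,\qquad \mathbb E\sum_g\chi_{g,t}\ln\frac1{p_{g,t}(X_t)}\le H(X_t\mid\mathbf W_t). \tag{10}$$

**Step 4: Holders are replaced quickly.** Let
$$\mathcal V_t=\{u\in\{0,\ldots,t\}:\text{ no auxiliary job has }b_g\ge u\text{ and }e_g\le t\},$$
with $\mathcal V_t=\emptyset$ for $t<0$. We claim that
$$\mathbb E\sum_{u\in\mathcal V_t}\tilde a(X_u)\le2. \tag{11}$$

Let $E_u$ be the event that no auxiliary job born strictly after $u$ has $e_g\le t$. It contains the event $\{u\in\mathcal V_t\}$. Given the source path, it is independent of whether an auxiliary job is born in slot $u$. The left side of (11) is therefore at most the expected number of auxiliary jobs with $b_g\le t$ for which $E_{b_g}$ holds. At most one of these jobs has $e_g\le t$, and the others are alive at $t$. Now (7) proves (11).

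Write $t'=t-Y'$. We will use the following consequence of the definitions:

$(\ast)$ If $\chi_{g,t}=1$ and $t'\ge d_g$, then $g$ is the unique holder at time $t'$, and $\{d_g,\ldots,t'\}\subseteq\mathcal V_{t'}$.

**Step 5: Large ages.** Consider the pairs $(g,t)$ with $\chi_{g,t}=1$ and $t-b_g\ge M=3L$.

If $t'-d_g\ge L$, then $(\ast)$ gives $|\mathcal V_{t'}|\ge L$. Since $\tilde a\ge\epsilon f$, (11) and (1) show that such pairs have expected frequency at most $2/(\epsilon fL)\le2\epsilon$.

Otherwise $d_g\le t<d_g+L+Y'$. The identity $t-b_g=Y_g+(t'-d_g)+Y'$ then forces $\max\{Y_g,Y'\}\ge L$. Using $L\ge\bar y$ and (1), the expected number of such slots per job is at most
$$\mathbb E\big[(L+Y')(1_{\{Y\ge L\}}+1_{\{Y'\ge L\}})\big]\le4\,\mathbb E[Y1_{\{Y\ge L\}}]\le4\epsilon\bar y.$$
Jobs are born with limiting frequency at most $2/\bar y$. Together, the two cases contribute at most $10\epsilon\Lambda=10\delta$ to (9).

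**Step 6: Changing the forecast.** Let $\chi^\circ_{g,t}=\chi_{g,t}1_{\{t-b_g<M\}}$ and
$$\omega_{g,t}=1_{\{t\ge d_g\}}\prod_{u=d_g}^{t'}\big(1+a(X_u)/3\big)^{-1}.$$
We have $\ln(1+a/3)\le a/3$ and $a\le\tilde a/(1-\epsilon)+|a-a^m|$. When $\chi^\circ_{g,t}=1$, the product involves only slots in $(t-M,t]$. Hence $(\ast)$ and (11) give
$$\mathbb E\sum_g\chi^\circ_{g,t}\ln\frac1{\omega_{g,t}}\le\frac2{3(1-\epsilon)}+\frac M3\|a-a^m\|\le\frac23+\delta+\frac M3\|a-a^m\|. \tag{12}$$

Consider the main or auxiliary job born in slot $b$, if it exists. Given $\mathcal F_b$, the pair $(X_t,\omega_{g,t})$ has the law of $(X_{t-b},\omega_{t-b})$ in (2), started from $X_b$. Apply Lemma 3 conditionally on $\mathcal F_b$, with $\chi=\chi^\circ_{g,t}$ and $p=p_{g,t}$.

Sum over all $g$ and $t<T$ with $0\le t-b_g<M$. The terms $Q/8$ add up to at most $R_a(X_{b_g})/8$ per job. For ages below $M$ we also have $\ell_a\le\ln(1/q_a)+2\delta$. Combining this with (9), (10), (12) and Step 5 yields
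$$J_a(m_\infty)-J_a(\hat m)\le\bar H(\pi)+\ln8-\frac13+\frac M3\|a-a^m\|+\frac18\langle R_a,a^*+\tilde a\rangle+13\delta.$$
Since $2\Phi_a(m')=2J_a(m')-\frac18\langle R_a,a^*+\tilde a\rangle$, inequality (8) now gives (6). ∎

### C. Proof of Theorem 1

Fix a feasible $\pi$, and take $\bar a$ from Lemma 4. Write
$$J_j=J_{a_j}(m_j),\qquad \sigma_j=\|a_{j+1}-a_j\|,\qquad \rho_j=\|\bar a-a_j\|^2.$$
Let $m'$ be given by Lemma 4 for $(a_j,m_j)$. The first-order optimality condition for $m_j$ and (5) imply
$$2\Phi_{a_j}(m_j)\le2\Phi_{a_j}(m')+2\eta\langle a_{j+1}-a_j,\,a^{m'}-a_{j+1}\rangle=2\Phi_{a_j}(m')+\frac{\eta(1+\epsilon)}2(\rho_j-\rho_{j+1}-\sigma_j^2).$$
Each $a_j$ is admissible. Lemma 2 and $R_{a_j}\le M$ therefore give
$$2\Phi_{a_j}(m_j)=2J_j-\tfrac14\langle R_{a_j},a_{j+1}\rangle\ge2J_j-1-\tfrac M4\sigma_j.$$
Combining these two inequalities with (6),
$$J_j\le\bar H(\pi)+\ln8+\frac23+14\delta+\Big(M\sigma_j-\frac\eta2\sigma_j^2\Big)+\frac{\eta(1+\epsilon)}2(\rho_j-\rho_{j+1}). \tag{13}$$
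The first term in parentheses is at most $M^2/(2\eta)=\delta/2$. The last term telescopes. Since $\rho_0\le1$, its average over the $\eta/\delta$ iterations is at most $\delta$. Hence
$$\min_jJ_j\le\bar H(\pi)+\ln8+\tfrac23+16\delta. \tag{14}$$
Now $\ln8+\frac23+20\delta<2.767<4\ln2$. Taking the infimum over $\pi$ and applying Lemma 1 proves the stated inequalities.

For the finite-precision version, make two changes.

- Replace each value of $\ell_a$ by a rational number in $[\ell_a,\ell_a+\delta]$. Lemma 1 remains valid, and (6) holds with an extra $2\delta$.
- Round $a^{m_j}$ down to multiples of $\delta/\eta$ before using it as $a_{j+1}$, and define $\sigma_j$ with the unrounded vector. Rounding preserves admissibility and changes $\rho_{j+1}$ by at most $2\delta/\eta$. This adds at most $2\delta$ to (13).

Thus (14) holds with $20\delta$ in place of $16\delta$, which is still enough.

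If $Y\le y_{\max}$, then $M=O(y_{\max}+\Lambda^2/f)$. Every iteration forms a convex quadratic program of polynomial encoding length by matrix multiplications. Such a program is solvable in polynomial time [20], and there are $O(M^2)$ iterations. ∎

### D. Proof of Theorem 2

Let the output be $(a_j,m_j)$, and drop the subscript of $\ell$. By first-order optimality, $m_j$ minimizes the linear function $J_{a_j}(m)+\sum_z\lambda(z)\alpha(z)$ over $\mathcal K$, where $\lambda=\eta(a^{m_j}-a_j)-R_{a_j}/8$.

Linear programming duality gives multipliers $h(x,k,z)$ for (3), and $\beta$ and $\kappa\ge0$ for (4). With $\psi(z)=\lambda(z)+\kappa+\mathbb E_zh(z,Y\wedge M,X_Y)$, they satisfy
$$h(x,k,z)\le\ell(x,k,z)-\beta+\mathbb E_zh(x,(k+1)\wedge M,X_1), \tag{15}$$
$$h(x,k,z)\le F(x,k,z):=\hat\ell(x,k,z)-\beta\bar y+\psi(z). \tag{16}$$
Equality holds in (15) where $c>0$, and in (16) where $s>0$.

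Fix $(x,k,z)$, and let a subscript $u$ denote evaluation at $(x,(k+u)\wedge M,X_u)$. The quantity
$$A(\tau)=\mathbb E_z\Big[\sum_{u<\tau}(\ell_u-\beta)+F_\tau\Big]-F_0$$
equals the numerator in the definition of $\Gamma$ minus $\beta\,\mathbb E_z\tau$.

If $s(x,k,z)>0$, then $F_0=h_0$. Inequalities (15) and (16) give $A(\tau)\ge0$ for every $\tau$, so $\Gamma\ge\beta$.

If $c(x,k,z)>0$, wait one slot and then follow the rule until it samples, at a time $\tau\le\infty$. By (3), all states visited have $s+c>0$, so every action taken attains equality in (15) or (16). With $C=\max(F-h)$, for every integer $N\ge1$,
$$A(\tau\wedge N)\le C\Pr[\tau>N]\le\frac CN\,\mathbb E_z[\tau\wedge N].$$
Hence $\Gamma\le\beta$. ∎

### E. Proof of Theorem 3

Let $(u,v)$ be an exchangeable pair with uniform marginals on $\{1,\ldots,N\}$, where $N$ is even. For a set $A$ with $p=|A|/N$, define
$$\operatorname{out}(A)=p-\Pr[u\in A,\ v\in A,\ u\ne v].$$
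Let $o^*$ be its minimum over sets with $p=1/2$. Adding one element to $A$ changes $\operatorname{out}(A)$ by at most $1/N$. Therefore $\operatorname{out}(A)\ge o^*-|p-\frac12|$.

Fix $\xi\in(0,\frac12]$. The source alternates between two kinds of slots. In the first it shows a fresh uniform element $u$. In the second it shows a symbol $Z$. With probability $1-\xi$, this is a marked copy of $u$. With probability $\xi$, it is the unordered pair $\{u,v\}$. The chain is irreducible, and sample $0$ reveals its phase.

For $t\ge1$, a slot of the first kind has conditional entropy $\ln N$ under every policy. For a slot of the second kind, reveal to the receiver the private randomness and everything before $u$. The policy then samples $u$ exactly when $u$ lies outside a known set $A$. The resulting conditional entropy is
$$H(Z\mid u)+p\,I(u;Z\mid u\in A)=H(Z\mid u)+\phi(p)+\xi\ln2\cdot\operatorname{out}(A),$$
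where $\phi(p)=p\ln(pN)-\xi p\ln2$. Since $\phi''\ge1$,
$$\phi(p)+\xi\ln2\cdot\operatorname{out}(A)\ge\phi(\tfrac12)+\phi'(\tfrac12)(p-\tfrac12)+\xi o^*\ln2-\xi^2.$$

Here $\phi'(\frac12)>0$, and the rate limit forces the long-run mean of $p$ to be at least $1/2$. Conversely, it is feasible to use a fixed minimizer with $p=1/2$ in every round. With the computable constant $C_0=\ln N+H(Z\mid u)+\phi(\frac12)$, we obtain
$$C_0+\xi o^*\ln2-\xi^2\le2\bar H_{\rm opt}\le C_0+\xi o^*\ln2.$$
An estimate of $\bar I_{\rm opt}$ with error at most $\xi^2$ thus determines $o^*$ with error less than $5\xi$.

*(a)* Minimum bisection is NP-hard on 3-regular graphs [21]. Let $(u,v)$ be a uniformly random oriented edge of such a graph. Then $3No^*$ is its bisection width. Taking $\xi=1/(100N)$ recovers this integer. The claim follows because $n\ge N$.

*(b)* Regard a weighted graph on a vertex set $V$ as an exchangeable pair of endpoints. Let $\operatorname{vol}$ be the marginal law, and let $\operatorname{cut}(S)$ be the probability that exactly one endpoint lies in $S$. We use the following consequence of [19, Theorem 3.5 and Corollary 3.6]. Under the hypothesis, for some constant $\zeta\in(0,1/16]$, it is NP-hard to distinguish between these cases:

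- some $S$ of volume $1/2$ has $\operatorname{cut}(S)\le\zeta$;
- every $S$ with volume in $[1/4,3/4]$ has $\operatorname{cut}(S)\ge12\zeta$.

To make the marginals uniform, divide $[0,1)$ into intervals whose lengths are the vertex volumes. Divide it also into $N=2\lceil2|V|/\zeta\rceil$ equal cells. Draw an edge, choose independent uniform points in the intervals of its endpoints, and let $(u,v)$ be their cells. Then $\Pr[u=v]\le|V|/N\le\zeta/4$, and
$$\operatorname{out}(A)=\tfrac12\operatorname{cut}(A)+\Pr[u=v\in A].$$

In the first case, some union of $N/2$ cells differs from the intervals of $S$ by measure at most $2|V|/N\le\zeta/2$. Its cut is at most $2\zeta$, so $o^*\le5\zeta/4$.

In the second case, let $A$ consist of $N/2$ cells. Let $S$ consist of the vertices whose intervals are at least half covered by $A$. If the covered fractions at the two endpoints of an edge are $x$ and $x'$, that edge is cut by $A$ with probability
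$$x(1-x')+x'(1-x)\ge\min\{x,1-x\}.$$
So $A$ and the intervals of $S$ differ by measure at most $\operatorname{cut}(A)$, and $\operatorname{cut}(S)\le3\operatorname{cut}(A)$. If $\operatorname{cut}(A)<4\zeta$, this contradicts the assumption of the second case. Hence $o^*\ge2\zeta$.

Taking $\xi=\zeta/20$ and $\epsilon_0=\xi^2$ distinguishes the two cases. ∎

## VI. Comparison with Simpler Policies

We compare the optimum with two natural designs.

- *Signal-independent sampling.* The sampling times are independent of the source. This class contains the age-optimal policies of [1].
- *Silence-blind sampling.* The sampler sees the source, but is optimized for a receiver that ignores silence. With $\Delta_t$ the age, its *blind loss* is the upper limit of the time average of $-\mathbb E\ln P^{\Delta_t}(X_{t-\Delta_t},X_t)$.

**Proposition 1.** *Let $Y\equiv1$.*

*(a) For every $n\ge2$, there are an $n$-state source and a rate limit for which every feasible signal-independent policy has $\bar I(\pi)\le\bar I_{\rm opt}-0.18\ln n+\ln2$.*

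*(b) For every $C$, there are a finite-state source and a rate limit with the following property. Every feasible policy whose blind loss is within one nat of the infimum has $\bar I(\pi)\le\bar I_{\rm opt}-C$.*

*Proof.* See Appendix D. ∎

Part (b) concerns the true mutual information of the policy. The loss cannot be repaired by giving the receiver a better estimator afterwards.

## VII. Conclusion

We have studied signal-aware sampling of a finite-state Markov source through a discrete-time queue, with all timing information available to the receiver. Exact optimization is NP-hard, but a threshold policy comes within four bits of the optimum under the same rate limit. The guarantee is informative only when $\bar I_{\rm opt}$ exceeds four bits. The best constant achievable in polynomial time remains open, as do the extensions to continuous time and infinite state spaces.

## Appendix A: Proof of Lemma 1

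Let $\gamma=\gamma_{a^m}$, $\nu=\sum_y\Pr[Y=y]\alpha P^y$, and $\bar c(z)=\sum_{x,k}c(x,k,z)$. The definition of $\gamma$ gives
$$\gamma P=\gamma-\alpha+\nu. \tag{17}$$
Summing (3) over $x$ and $k$ gives $\alpha+\bar c=\nu+\bar cP$. Hence $\gamma+\bar c$ is invariant under $P$. It has mass one by (4), so it equals $\mu$. Thus $\alpha\le\gamma\le\mu$, and $a^m$ is an admissible profile.

Under the rule of $m$, the state of the system after each decision is a Markov chain. By (3) and (4), the following law is stationary for it.

- The sampler waits in state $(x,k,z)$ with probability $c(x,k,z)$.
- It has been busy for $j\ge0$ slots since sampling in state $(x,k,z)$, and the source is now at $z'$, with probability $s(x,k,z)\Pr[Y>j]P^j(z,z')$.

The source marginal of this law is $\mu$, which is also the law of $X_{D_0}$.

At time $D_0$, the policy $\pi_m$ draws its state from this law conditioned on $X_{D_0}$. If the drawn state contains a service that began earlier, the policy simulates the rest of that service with private randomness. From then on the process is stationary, with sampling rate $\sum s\le f_{\max}$.

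For $t\ge D_0+M$, all fictitious samples and sample $0$ have age at least $M$, and so they all give the uniform forecast. The forecast $e^{-\ell_a}$ computed from the freshest real delivered sample therefore agrees with that of the stationary process. Its expected loss tends to $J_a(m)$. This forecast is a function of $\mathbf W_t$ and $t$, so its expected loss is at least $H(X_t\mid\mathbf W_t)$. ∎

## Appendix B: Proof of Lemma 2

We may assume that $a\ne0$. Put $\theta=a/(3+a)$. Let $U(z)$ be the expected number of slots for which the hypothetical sampler waits when it starts idle in source state $z$. It is finite by irreducibility.

With $G=1+PU$, we have $U=(1-\theta)G$. Therefore $\theta G=1+PU-U$, and stationarity gives $\langle\theta,G\rangle=1$.

A sample stays the freshest delivered one during the wait that follows its delivery and during the next service. Define $\nu$ as in Appendix A, with $\alpha=\mu a$ and $\gamma=\gamma_a$. By (17),
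$$\langle R_a,a\rangle\le\bar y\sum_z\alpha(z)+\nu U=\alpha U+\sum_z\gamma(z)\theta(z)G(z).$$
Since $a(1-\theta)=3\theta$, the first term on the right is $3\langle\theta,G\rangle=3$. Since $\gamma\le\mu$, the second is at most $1$. ∎

## Appendix C: Proof of Lemma 3

Let $w_z=\mathbb E[\chi1_{\{X=z\}}]$ and $w=\sum_zw_z$. The case $w=0$ is trivial. For $w_z>0$, Jensen's inequality gives
$$\mathbb E[\chi1_{\{X=z\}}\ln\omega]\le w_z\ln\frac{Qq(z)}{w_z}.$$
Summing over $z$ and rearranging,
$$\sum_zw_z\ln\frac1{q(z)}\le\mathbb E\Big[\chi\ln\frac1\omega\Big]+\sum_zw_z\ln\frac w{w_z}+w\ln\frac Qw.$$
By Gibbs' inequality, the middle term on the right is at most $\sum_zw_z\ln(1/p(z))$. Since $\ln x\le x-1$, the last term is at most $w(\ln8-1)+Q/8$. ∎

## Appendix D: Proof of Proposition 1

*(a)* In each slot, let the source be redrawn uniformly with probability $0.01$, and otherwise keep its value. Let $f_{\max}=0.01$. Sampling at every change is feasible and reveals $X_{t-1}$ by time $t$. Hence $\bar H_{\rm opt}\le\ln2+0.01\ln n$.

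Under any feasible policy, at most half of the slots have $\Delta_t\le50$ in the long run. If the sampling times are independent of the source, then
$$H(X_t\mid\mathbf W_t)\ge\mathbb E[1-0.99^{\Delta_t}]\ln n.$$
Therefore $\bar H(\pi)\ge\frac12(1-e^{-1/2})\ln n\ge0.19\ln n$.

*(b)* Let $K$ be large and even, and let $A=K^{K/2}$. The source runs through independent rounds, and its state includes the position in the round.

- With probability $1-1/K$, a round is a *data round*. It has two slots, both showing the same uniform symbol from an alphabet of size $A$.
- With probability $1/K$, it is a *sleep round*, which passes through $K$ fixed states.

Rounds begin at rate $\varrho=1/(3-2/K)\ge1/3$. Let $f_{\max}=\varrho(1-1/K)$ and $h_0=f_{\max}\ln A$.

Sampling at the start of every data round reveals $X_{t-1}$ by time $t$, because silence identifies the sleep rounds. Hence $\bar H_{\rm opt}\le h_0+\ln2$.

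Next consider the feasible policy that samples at the start of every round except each $K$-th one. At most two rounds have begun since its last delivered sample. Its blind forecast of $X_t$ is at least the probability of the types of those rounds, multiplied by $1/A$ if $X_t$ shows an undelivered symbol. The types cost $O(1)$ per slot on average, uniformly in $K$. Its blind loss is therefore at most
$$h_0+\frac\varrho K\ln A+O(1)=h_0+\frac\varrho2\ln K+O(1).$$

Every policy has blind loss at least $\ln A$ in the first slot of a data round. It has blind loss at least $\ln K$ in every slot of a sleep round that contains no sample. Let $\varphi_T$ be the expected frequency, up to time $T$, of samples taken during sleep rounds. The average blind loss up to time $T$ is then at least
$$h_0+(\varrho-K\varphi_T)\ln K-o(1).$$
For large $K$, a policy within one nat of the infimum must thus have $\varphi_T\ge\varrho/(3K)$ for all large $T$. By the rate limit, it leaves first slots of data rounds unsampled with frequency at least $\varrho/(3K)-o(1)$.

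To bound its true conditional entropy, reveal the private randomness, the type and position of the current round, and everything before that round. The first slot of a data round costs $\ln A$. If the policy leaves a fraction $p$ of the symbols unsampled, the second slot costs $p\ln(pA)\ge p\ln A-1$. Consequently,
$$\bar H(\pi)\ge h_0+\frac\varrho{3K}\ln A-1\ge\bar H_{\rm opt}+\frac{\ln K}{18}-2.$$
The gap tends to infinity with $K$. ∎
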